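# Unbiased Estimation of Infectious Disease Prevalence under Repeated Testing with Undetected Recoveries and a Minimum Infectious Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horvitz–Thompson estimators of prevalence under repeated testing with isolation have been justified by assuming that nobody recovers undetected. We replace this assumption by a minimum duration $L$ for new infections and the absence of reinfection within a fixed window of uninterrupted monitoring. Test accuracy and scheduling probabilities are known, scheduled tests are randomized independently given observed histories, and a negative scheduled test affects only the person's later schedule. Transmission is otherwise arbitrary, and symptomatic testing, contact tracing and clearance are allowed. Under perfect sensitivity and after an initial burn-in, we find the exact $L$ at which unbiased estimation becomes possible for once-per-period and minimum-gap regimens. Under imperfect sensitivity, our construction applies to a somewhat larger $L$ if every scheduled test can be missed and runs of symptom or tracing days are bounded. One version of the estimator is unbiased conditionally on the realized epidemic. A second has mean error zero, mean squared error bounded by a multiple of the number of recent infections plus a false-positive term, and finite-sample confidence intervals. The intervals extend to estimated scheduling probabilities.

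## 1. Introduction

Institutions that test their members repeatedly and isolate those who test positive also use the results to track prevalence. The people tested on a given day are not representative of those being monitored. Schnell, Wascher and Rempala (2024) showed that the schedule alone can bias the test-positive rate, and corrected it with an estimator of the Horvitz and Thompson (1952) (HT) type. Lee, Yang, Rempala and Schnell (2026), henceforth LYRS, gave this estimator a counterfactual foundation and extended it to symptomatic testing and contact tracing. Their Theorem 4 establishes conditional unbiasedness, and their Theorems 5 and 6 identify the weights through a world without infection.

Both papers assume that there are *no undetected recoveries*, and LYRS single out this assumption as essential. It guarantees that a person who is Well today has been Well since entering or re-entering monitoring. It fails whenever an infection fits between two tests or ends after a false negative. In Section 3, weekly testing and seven-day infections lead the HT estimator to miss 46% of the infectious population on average.

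Schnell et al. (2024) examined violations of the assumption by simulation. Blake et al. (2025) accounted for missed infections in a Bayesian analysis of the duration of positivity. Lee, Rempala and Schnell (2026) improved the precision of the HT estimator with a state-space model, which can trade bias for variance. Malenica et al. (2022) studied adaptive test allocation under network dependence. We know of no earlier unbiased estimator that permits undetected recoveries, models neither recovery nor transmission, and applies when recently tested people cannot be scheduled again.

Under the assumptions of Section 2, we obtain the following.

- For schedules that satisfy an explicit support condition, the conclusion of Theorem 4 of LYRS can be attained despite undetected recoveries. A calibrated version has an error bound that shrinks with prevalence, and finite-sample confidence intervals (Theorem 1).
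- With perfect sensitivity, the minimum duration we require is necessary for once-per-period and minimum-gap regimens (Theorems 2 and 3).
- With imperfect sensitivity and exactly one scheduled test per period, no finite minimum duration suffices once follow-up is long enough. A positive chance of missing a test restores unbiased estimation, provided runs of symptom or tracing days are short.

Several ingredients are standard. We use the misclassification correction of Rogan and Gladen (1978), sequential inverse probability weighting and mean-zero augmentation (Robins, 1986; Robins, Rotnitzky and Zhao, 1994), and self-normalized exponential bounds (Fan, Grama and Liu, 2015; Howard et al., 2021). Our additions are a contrast of testing histories that cancels recoveries, a product identity that handles transmission, and the matching impossibility results.

Section 2 sets out the model. Section 3 explains the bias and its repair for weekly testing. Section 4 contains the general results, and Section 5 discusses their limits. All proofs are in the Appendix.

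## 2. Formulation

On each day, each of $M$ individuals is Well, Infectious or Removed, with totals $W_+(s)$, $I_+(s)$ and $R_+(s)$. Fix a target day $t$. Since $R_+(t)$ is observed, we estimate the numerator of the prevalence $I_+(t)/\{M-R_+(t)\}$. Intervals of days are sets of integers.

A *spell* is an uninterrupted stay of one individual in the monitored population. It opens on day $c+1$, where $c=0$ at baseline and $c$ is the clearance day otherwise. It closes on the day $\tau$ of its first positive test. We write $\tau>t$ if there is no such test by day $t$, and put $U_t=\mathbf 1(\tau\ge t)$. Table 1 lists the daily variables of a spell.

**Table 1.** Notation for one spell.

| Symbol | Meaning |
|---|---|
| $a_s$ | Unobserved indicator of being infectious |
| $\sigma_s$ | Observed, finite-valued context: symptoms, tracing status, covariates, shared circumstances |
| $q_s$ | Indicator of a *trigger day*, on which symptoms or tracing force a test; a function of $\sigma_s$ |
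| $A_s$ | Indicator of a scheduled test; one test is taken if $\max(A_s,q_s)=1$ |
| $Y_s$ | Indicator of a positive result, zero if untested |

The *record* of a spell is $(\sigma_s,A_s,Y_s)$ for $c<s\le\tau\wedge t$, labelled by the individual and by $c$. The data consist of all records, and $I_+(t)$ is the sum of $U_ta_t$ over spells.

### 2.1 Assumptions

**Assumption 1** (Negative scheduled tests have no side effects). There is a random element $V$ such that the clearances taking effect on day $s$, and all values $(a_s,\sigma_s)$, are functions of $V$ and of the records of spells closed before day $s$.

Let $\mathcal F_s$ be the $\sigma$-field generated by $V$ and those records. It contains everyone's true states, symptoms, tracing status and clearances through day $s$. The functions in Assumption 1 are arbitrary and unknown. Thus isolation may alter transmission on any network, and positive results may set off any tracing rule.

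**Assumption 2** (Testing mechanism). Given $V$ and all records through day $s-1$, the pairs $(A_s,Y_s)$ of the open spells are independent. The probability $p_s$ that $A_s=1$ is a function of $c$, the spell's earlier scheduled tests, and its context through day $s$. It lies in $\{0,1\}\cup[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Given also $A_s$, a test is positive with probability $\eta a_s+(1-\nu)(1-a_s)$. The sensitivity $\eta$ and specificity $\nu$ are known, and $\kappa=\eta+\nu-1>0$.

These assumptions are a structural reading of Figure 5 of LYRS. They take the place of exchangeability and independence from others' states in that paper, and are not implied by those conditions alone. The functions $p_s$ are treated as known until Section 4.4.

A *path* is a sequence $\theta=(a_s,\sigma_s)_{c<s\le t}$. The realized values in each spell form an initial segment of a path from a specified class of *admissible* paths. Fix a window $(b,t]$ with $0\le b<t$, and an integer $L\ge1$.

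**Assumption 3** (Minimum infectious period). In every admissible path:

- (i) the infectious days in $(b,t]$ are consecutive;
- (ii) a run of infectious days that starts on a day $x\ge2$ continues through day $\min(x+L-1,t)$.

Infections present on day 1 may end at any time. Other infections may end undetected at any time after $L$ days. Earlier episodes outside the window are allowed. If there are no undetected recoveries, Assumption 3 holds for every $L$.

## 3. Undetected Recoveries under Scheduled Testing

### 3.1 Bias of the Horvitz–Thompson Estimator

Suppose tests are perfect and there are no triggers or clearances. Each person is tested once per seven-day week, on independent uniformly chosen days. On each day $\iota$ previously uninfected people become infectious, and each infection lasts exactly seven days. Let $t$ be the last day of a week after the first.

The counterfactual testing probability is $1/7$, so the HT estimator of $I_+(t)$ is
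$$\sum U_t\{1-7A_t(1-Y_t)\}.$$
A person with onset on day $x$ of the current week is undetected before day $t$ with probability $x/7$. Hence $\mathbb E I_+(t)=4\iota$, and the estimator counts these people correctly.

A person with onset on day $x$ of the previous week escapes detection that week with probability $(x-1)/7$. Such a person is then removed in the current week with probability $(x-1)/7$, and otherwise recovers by day $t$. Their expected contribution is $-\{(x-1)/7\}^2$. Everyone else contributes zero on average. The estimator therefore has mean
$$4\iota-\iota\sum_{x=1}^7\Big(\frac{x-1}{7}\Big)^2=\frac{15}{28}\,\mathbb E I_+(t).$$

### 3.2 An Anchored Estimator

Number the days of the current week from 1 to 7. Let $N_j$ count the positive tests on day $j$. Let $N_j^*$ count those among them whose preceding test fell on the last day of the previous week, which we call the *anchor*.

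Infections counted by $N_j^*$ began this week, and no such infection can yet have ended. Consequently $49(N_j^*-N_u^*)$ estimates the number of onsets in $(u,j]$ with no contamination by recoveries. On average, one seventh of these onsets occur in people who tested negative on day $u$. This suggests the estimator
$$(8-j)N_j+7\sum_{u<j}(N_j^*-N_u^*)\tag{1}$$
for day $j$, in which the first term covers people not yet tested this week. For $j=7$ its mean is $\iota+3\iota=4\iota$, as required.

## 4. Scheduled Testing with Symptoms, Contact Tracing and Clearance

### 4.1 Anchored Estimator

Consider a spell that meets the window. Put $o=\max(b,c)$ and hold its record through day $o$ fixed. A *pattern* is a set $h\subset(o,t]$ of scheduled test days, and $h+y$ means $h\cup\{y\}$. For a given context sequence, define
$$P_s(h)=\prod_{o<u\le s}p_u^{\mathbf 1(u\in h)}(1-p_u)^{\mathbf 1(u\notin h)},$$
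with each $p_u$ evaluated along $h$. The pattern is *feasible* if $P_t(h)>0$.

When $\eta<1$, we will compare taking a test with missing it, which is impossible on a trigger day. We therefore define the *informative days* as
$$\mathcal J=\begin{cases}(o,t],&\eta=1,\\ \{s\in(o,t):q_s=0\}\cup\{t\},&\eta<1.\end{cases}$$
For $y\in\mathcal J$ with $y<t$, let $y'$ be the next informative day.

**Assumption 4** (Support of the schedule). There is a day $m\in(b,t]$ with $t-m\le L$ for which the following hold, for every admissible context sequence and every attainable record through day $o$. Write $\mathcal Y=\mathcal J\cap[m,t)$.

- (a) A feasible pattern has at most one day in $[m,t]$. If $h\subset(o,m)$ and $P_{t-1}(h)>0$, then $h+t$ is feasible.
- (b) If $\eta<1$ and $m<t$, every subset of a feasible pattern is feasible.
- (c) For each $y\in\mathcal Y$ there is a pattern $f_y\subset(o,m)$, chosen without using context after day $y$, such that $f_y+y$ and $f_y+y'$ are feasible. Either its last day $v_y$ belongs to $\mathcal J$, or $f_y$ is empty and $v_y=c\ge\max(b,1)$. In both cases the anchor $v_y$ satisfies $y'-v_y\le L$.

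Section 4.2 verifies this assumption for common regimens. If $p_t>0$ after every history, as in the simple random and max-gap regimens of LYRS, it holds with $m=t$. Our estimator then reduces to ordinary inverse probability weighting.

Put $\lambda=\kappa/\nu\in(0,1]$ and $\widetilde Y_t=(Y_t-1+\nu)/\kappa$. Note that $\lambda=1$ exactly when $\eta=1$. Let $\|h\|$ count the days $s\in h$ for which $q_s=0$ or $s=t$. Define
$$\Omega_s(h)=\frac{\mathbf 1\{A_u=\mathbf 1(u\in h)\text{ for all }u\in(o,s]\}}{P_s(h)},$$
$$X(h)=\frac{U_t\,\Omega_t(h)\,(1-Y_t)^{\mathbf 1(t\in h)}}{\nu^{\|h\|}},\qquad Z(h)=\frac{U_t\,\Omega_t(h+t)\,\widetilde Y_t}{\nu^{\|h\|}}.$$
For a function $\phi$ of patterns, the *anchored contrast* is
$$\Delta_y[\phi]=\phi(f_y+y)-\phi(f_y+y')-(1-\lambda)\{\phi(f_y^-+y)-\phi(f_y^-+y')\},$$
where $f_y^-=f_y\setminus\{v_y\}$. Terms with coefficient zero are omitted throughout, and $0^0=1$.

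Let $\mathcal H=\{h\subset(o,t):P_{t-1}(h)>0\}$ and $\omega(h)=P_{t-1}(h)\nu^{\|h\|}$. Set $\rho(h)=1-\lambda$ if $h$ meets $\mathcal Y$, and $\rho(h)=1$ otherwise. Let $\Pi_y$ be the sum of $\omega(h)$ over the $h\in\mathcal H$ that meet $\mathcal Y\cap[m,y]$. The *anchored score* and the *calibrated score* of the spell are
$$G=\sum_{h\in\mathcal H}\omega(h)\rho(h)\,Z\big(h\cap(o,m)\big)+\frac1\lambda\sum_{y\in\mathcal Y}\Pi_y\,\Delta_y[X],\tag{2}$$
$$\widetilde G=G-\frac1\lambda\sum_{y\in\mathcal Y}\Pi_y\,\Delta_y[\Omega_{\tau\wedge t}].\tag{3}$$
Both are set to zero for spells closed by day $b$. Let $\widehat I=\sum G$ and $\widetilde I=\sum\widetilde G$, with sums over spells. In the setting of Section 3, $\widetilde I$ is (1).

Below, $C$ denotes constants that depend only on $t-b$, $\varepsilon$, $\eta$ and $\nu$. Let $B$ be such a constant with $|\widetilde G|+1\le B$. Let $N$ be the number of positive tests in the window, and put $K=16+N+(1-\nu)M$.

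**Theorem 1** (Unbiased estimation with undetected recoveries). *Under Assumptions 1–4, both estimators are functions of the observed data, and the following hold.*

*(a) The anchored estimator is conditionally unbiased:*
$$\mathbb E[\widehat I\mid\mathcal F_t]=I_+(t).$$

*(b) The calibrated estimator satisfies $\mathbb E[\widetilde I-I_+(t)]=0$ and*
$$\mathbb E\{\widetilde I-I_+(t)\}^2\le C\Big\{\sum_{b<s\le t}\mathbb E I_+(s)+(1-\nu)M\Big\}.\tag{4}$$

*(c) For $0<\alpha<1$, put $z_j=2^{-j}/B$ and $\ell_j=\log\{2j(j+1)/\alpha\}$. The interval*
$$\mathcal C=\Big\{n\ge0:\ |\widetilde I-n|\le 2z_j\Big(\sum\widetilde G^2+n\Big)+\frac{\ell_j}{z_j}\ \text{ for all }j\ge1\Big\}$$
*contains $I_+(t)$ with probability at least $1-\alpha$. Its length is at most $C\sqrt K\{\log(2/\alpha)+\log\log K\}$.*

By (a), $M-R_+(t)-\widehat I$ is unbiased for $W_+(t)$ given the vector of Well states and the symptom, tracing and clearance histories. This is the conclusion of Theorem 4 of LYRS, now with undetected recoveries permitted. Part (b) concerns the unconditional mean error. Its constant does not depend on the contact structure or, for a fixed window length, on the length of follow-up.

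The proof starts with a single spell. Let $\mathbb P_\theta$ be the law of its record when the path $\theta$ is fixed in advance. Call a bounded function $H$ of the record *valid* if $\mathbb E_\theta H=\mathbb E_\theta[U_ta_t]$ for every admissible $\theta$. The contrast $\Delta_y$ isolates onsets in $(y,y']$, and this makes (2) and (3) valid. The next lemma carries validity over to an interacting population.

**Lemma 1** (From one spell to the population). *Suppose Assumptions 1 and 2 hold.*

*(a) Given $\mathcal F_s$, the records through day $s$ of the spells open on day $s$ are independent. Each has law $\mathbb P_\theta(\,\cdot\mid\tau\ge s)$, where $\theta$ is any admissible extension of its realized path through day $s$.*

*(b) If $H$ is valid and $\xi_k$ is the value of $H-U_ta_t$ in spell $k$, then*
$$\mathbb E\prod_k(1+z\xi_k)=1\qquad\text{for every real }z.\tag{5}$$

### 4.2 Duration Thresholds for Testing Regimens

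We consider the two types of regimen in LYRS that make recently tested people ineligible.

- *Once-per-period regimen.* Each period consists of consecutive testing days, possibly followed by rest days. We have $p_s=0$ on rest days and after the spell's scheduled test in that period. Otherwise $p_s>0$, with $p_s<1$ before the last testing day. The regimen is *strict* if a spell still awaiting its scheduled test is always scheduled on the last testing day. Let $t$ be a testing day other than the first of its period, and let $v^*$ be the last testing day of the preceding period.
- *Minimum-gap regimen.* Fix $2\le g<\bar g\le\infty$. We have $p_s=0$ if the spell had a scheduled test fewer than $g$ days earlier. We have $p_s=1$ if $\bar g$ days have passed since its last scheduled test, or since day $c$ if it has had none. Otherwise $0<p_s<1$. The min-max regimen is of this type, with $\bar g$ finite.

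Either regimen is *lenient* if $p_s<1$ always, so that any scheduled test can be missed.

**Theorem 2** (Sufficient durations). *If $\eta=1$, put $r=0$ and allow arbitrary triggers. If $\eta<1$, suppose that the regimen is lenient and that no admissible path has more than $r$ consecutive trigger days. Then Assumption 4 holds in each of the following cases, provided $b\ge1$.*

*(i) The regimen is once-per-period with more than $r$ testing days per period, $b$ is the day before the preceding period begins, and $L\ge t-v^*+r$.*

*(ii) The regimen is minimum-gap, $b=t-g^2-2g-r$, and $L\ge g+1+2r$.*

**Theorem 3** (Necessary durations). *Suppose that all trigger-free paths allowed by Assumption 3 are admissible, and that isolation has a fixed or infinite length. Consider any of the following cases.*

*(i) The regimen is once-per-period and $L<t-v^*$.*

*(ii) The regimen is minimum-gap, $t\ge2$ and $L\le g$.*

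*(iii) The regimen is strict once-per-period, $\eta<1$, and some earlier period begins on a day $x\ge1$ with $t-x\ge L$.*

*Then there is $\delta>0$ such that, for every $M$, there are two populations of independent, identically distributed individuals that satisfy Assumptions 1–3 and give the same law for the data, but whose values of $\mathbb EI_+(t)$ differ by $2\delta M$. Every estimator has absolute bias at least $\delta M$ in one of them.*

With perfect sensitivity and $b\ge1$, the thresholds $L=t-v^*$ and $L=g+1$ are therefore exact. The proof of the boundary case $L=g$ uses baseline infections with a short remaining duration.

For example, take Monday-to-Friday weekly testing, as at Ohio State, with $\eta=1$. A minimum duration of seven days is necessary and sufficient to cover all weekdays. Ruling out undetected recoveries would take eleven days under a strict regimen. Under a lenient regimen no finite duration would rule them out.

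### 4.3 Precision

With known weights, the HT estimator of Section 3.1 has variance $6M$ even when nobody is infected. In that population the right side of (4) is zero. When there are no undetected recoveries, the same gain is available without Assumption 4. This includes strict regimens with imperfect tests.

**Proposition 1** (Calibration without undetected recoveries). *Suppose Assumptions 1 and 2 hold and $a_s$ is nondecreasing in every admissible path. Suppose that the record through day $o$ determines a pattern $h^*\ni t$ that is feasible for every admissible continuation of the context. Put $\omega_+=\sum_{h\in\mathcal H}\omega(h)$. Then Theorem 1(a)–(c) hold with*
$$G=U_t-\omega_+\,\nu^{-\|h^*\setminus\{t\}\|}\,U_t\,\Omega_t(h^*)(1-\widetilde Y_t),\qquad \widetilde G=G+\Omega_{\tau\wedge t}(h^*)-1.$$

**Proposition 2** (Lower bounds). *Under Assumptions 1 and 2, suppose there are no triggers and no infections before day $t$. Let each nonremoved person become infectious on day $t$ independently with probability $\pi$, with no effect on the context. Let $n_1$ be the expected number of nonremoved people on day $t$, and $n_0$ the expected number of them who are untested that day.*

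*Every estimator of $I_+(t)$ has mean squared error at least $\pi(1-\pi)n_0$. Every estimator with mean error zero for all $\pi$ has mean squared error at least $\nu(1-\nu)n_1/\kappa^2$ at $\pi=0$.*

When $n_0$ is proportional to $M$, neither term in (4) can be reduced in order.

### 4.4 Estimating Testing Probabilities from Data

Suppose it is known when $p_s\in\{0,1\}$. Suppose the other probabilities in the window are constant on $d$ known cells, with unknown values $\psi=(\psi_1,\dots,\psi_d)$. Each cell refers to a single day and is defined by the arguments of $p_s$.

Let $M_e$ be the number of open spells in cell $e$. Let $\widehat\psi_e$ be the fraction of them scheduled, truncated to $[\varepsilon,1-\varepsilon]$, and put $\delta_e=\{\log(2d/\alpha)/(2M_e)\}^{1/2}$. For an empty cell, take $\widehat\psi_e=1/2$ and $\delta_e=\infty$.

**Corollary 1** (Estimated weights). *Under Assumptions 1–4, the union of the intervals $\mathcal C(\psi')$ over all $\psi'\in[\varepsilon,1-\varepsilon]^d$ with $|\psi'_e-\widehat\psi_e|\le\delta_e$ for every $e$ contains $I_+(t)$ with probability at least $1-2\alpha$. Moreover, with probability at least $1-\alpha$,*
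$$|\widetilde I(\widehat\psi)-\widetilde I(\psi)|\le CK\max_e\delta_e .$$

The union follows the device of Berger and Boos (1994). Its coverage needs no assumption about the states of people in untested cells. If every $M_e\ge\gamma M$, the last bound is at most $C\{K\log(2d/\alpha)/\gamma\}^{1/2}$, because $K\le CM$. For fixed $d$, $\alpha$ and $\gamma$, estimating the weights then preserves the order $\sqrt K$ of the error. We do not claim that the plug-in estimator is exactly unbiased.

## 5. Discussion

Unbiased estimation of prevalence does not require every infection to be detected. For the regimens studied here, it is enough that infections outlast the interval from an anchor to the tests used to count new onsets. False negatives change the design requirements, because histories with a missed test are what allow us to separate old infections from new ones.

For $\eta<1$ our results are incomplete. The sufficient durations exceed the necessary ones by $r$ or $2r$ days. Minimum-gap regimens with finite $\bar g$, undetected recoveries and $L>g$ are not settled. We also assume that sensitivity is constant during an infection and that a negative scheduled test does not change behavior.

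The constants in our bounds can be exponential in the window length, and we have not studied numerical performance. Averages of valid scores are valid, so the choice among anchors and patterns can be optimized. That is a natural next step toward applications.

## Appendix: Proofs

### A.1 Proof of Lemma 1

(a) We use induction on $s$. Suppose that, given $\mathcal F_s$, the records through day $s-1$ of the open spells are independent with the stated laws. This is trivial for $s=1$. The day-$s$ values of $(a_s,\sigma_s)$ are $\mathcal F_s$-measurable, so Assumption 2 extends the statement to the records through day $s$.

Passing to $\mathcal F_{s+1}$ reveals a separate function of each record. It reveals the whole record if $\tau=s$, and only the event $\tau>s$ otherwise. Conditioning independent variables on separate functions of them preserves independence. The surviving spells acquire the laws $\mathbb P_\theta(\,\cdot\mid\tau\ge s+1)$, and newly opened spells have empty records. The law of a record through day $s$ involves $\theta$ only through day $s$, so the choice of extension is immaterial.

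(b) Put $F=1+z(H-U_ta_t)$, so that $\mathbb E_\theta F=1$. For a spell open on day $s\le t$, define
$$\varphi_s=\mathbb E_\theta[F\mid\tau\ge s]=\frac{1-\mathbb E_\theta[F\mathbf 1(\tau<s)]}{\mathbb P_\theta(\tau\ge s)}.$$
On $\{\tau<s\}$ we have $U_t=0$, and $F$ is a function of the record through day $s-1$. Hence $\varphi_s$ depends on $\theta$ only through day $s-1$. It equals 1 on the first day of the spell. Set
$$\Psi_s=\prod_{\text{closed before }s}F\ \prod_{\text{open on }s}\varphi_s .$$

Let $s<t$. In passing to $\Psi_{s+1}$, each factor $\varphi_s$ becomes $F\mathbf 1(\tau=s)+\varphi_{s+1}\mathbf 1(\tau>s)$, and each new spell contributes 1. The number $\varphi_{s+1}$ is $\mathcal F_s$-measurable, and may be defined arbitrarily if survival has probability zero. By (a), the new factors are conditionally independent with means $\varphi_s$. Thus $\mathbb E[\Psi_{s+1}\mid\mathcal F_s]=\Psi_s$.

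Part (a) also gives $\mathbb E[\prod_kF_k\mid\mathcal F_t]=\Psi_t$. Since $\Psi_1=1$, (5) follows. All variables are bounded, because there are at most $Mt$ spells. ∎

### A.2 Proof of Theorem 1

*Step 1: the scores are observable.* By Assumption 4, every pattern whose probability appears in a denominator with nonzero coefficient is feasible. In particular, if $h\in\mathcal H$ has a day in $[m,t)$ and $\rho(h)\ne0$, then $\eta<1$. That day can then be deleted by (b), and $t$ can be added by (a).

Each term of $G$ contains the factor $U_t$, and the context through day $t$ is observed when $U_t=1$. For (3), suppose $o<\tau<t$. If $y>\tau$, the patterns in each of the two differences in $\Delta_y$ agree through day $\tau$, so $\Delta_y[\Omega_\tau]=0$. If $y\le\tau$, the context through day $\tau$ determines whether $y\in\mathcal Y$, the pattern $f_y$, and the restrictions of all four patterns to $(o,\tau]$.

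It also determines $\Pi_y$. Indeed, after a scheduled test on a day $u\in[m,y]$, Assumption 4(a) makes all scheduling probabilities through day $t$ zero. So $P_{t-1}(h)=P_u(h)$ for each $h$ contributing to $\Pi_y$.

*Step 2: means under a fixed path.* Work under $\mathbb P_\theta$, conditionally on a record through day $o$ with $\tau>o$. A test on day $s$ is negative with probability $\beta_s=\nu(1-\lambda a_s)$. Put
$$\Lambda=\prod_{o<s<t}\beta_s^{q_s},\qquad \mu(h)=\prod_{s\in h\cap\mathcal J}(1-\lambda a_s).$$
For $h\subset(o,t)$, the probability of following $h$ through day $t-1$ with no positive result is
$$P_{t-1}(h)\,\Lambda\prod_{s\in h,\ q_s=0}\beta_s=\omega(h)\Lambda\mu(h).$$
For $\eta<1$ this is the definition of $\mathcal J$. For $\eta=1$, $\mu(h)$ has extra factors $1-a_s$ on trigger days. They change nothing, because $\Lambda$ already contains them.

Given a test on day $t$, the means of $1-Y_t$ and $\widetilde Y_t$ are $\beta_t$ and $a_t$. Therefore
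$$\mathbb E_\theta X(h)=\Lambda\mu(h),\qquad \mathbb E_\theta Z(h)=\Lambda a_t\mu(h),\qquad \mathbb E_\theta U_t=\Lambda\sum_{h\in\mathcal H}\omega(h)\mu(h).\tag{6}$$

*Step 3: the contrast counts onsets.* We claim that
$$\Delta_y[\mu]=\lambda^2(1-a_y)a_{y'}\qquad(y\in\mathcal Y).\tag{7}$$
Write $v=v_y$, and set $a_v=0$ if $v=c$. Since $y,y'\in\mathcal J$,
$$\Delta_y[\mu]=\lambda(a_{y'}-a_y)\{\mu(f_y)-(1-\lambda)\mu(f_y^-)\}=\lambda^2(1-a_v)(a_{y'}-a_y)\mu(f_y^-).$$
This also holds when $f_y$ is empty.

If $a_v=0$ and $a_y=1$, the run containing $y$ starts after day $v\ge1$. It reaches $y'$ by Assumption 3(ii), because $y'\le v+L$. So $a_{y'}-a_y$ may be replaced by $(1-a_y)a_{y'}$. When this product is 1, Assumption 3(i) gives $a_s=0$ throughout $(o,y]$, and hence $(1-a_v)\mu(f_y^-)=1$. This proves (7).

Next, for $u\in\mathcal Y$,
$$(1-a_u)a_t=\sum_{y\in\mathcal Y,\ y\ge u}(1-a_y)a_{y'}.\tag{8}$$
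By Assumption 3(i), at most one summand is nonzero. If the left side is 1, then $a$ changes from 0 to 1 between two successive informative days in $[u,t]$. Conversely, if a summand is 1, then $a_u=0$ and the run starts after day $u\ge m$. It reaches $t$ because $t-m\le L$.

*Step 4: validity.* For $h\in\mathcal H$, write $h^0=h\cap(o,m)$. If $h$ misses $\mathcal Y$, then $\mu(h)=\mu(h^0)$. Otherwise $h=h^0+u$ for a single $u\in\mathcal Y$, and
$$a_t\mu(h)=(1-\lambda)a_t\mu(h^0)+\lambda(1-a_u)a_t .$$
Here we used that $\mu(h^0)=1$ when $(1-a_u)a_t=1$. Multiply by $\Lambda\omega(h)$, sum over $h$, and apply (8) to obtain
$$\mathbb E_\theta[U_ta_t]=\sum_{h\in\mathcal H}\omega(h)\rho(h)\Lambda a_t\mu(h^0)+\lambda\Lambda\sum_{y\in\mathcal Y}\Pi_y(1-a_y)a_{y'} .$$
By (6) and (7), the right side is $\mathbb E_\theta G$.

For feasible $h$, the process $\Omega_{\tau\wedge s}(h)$, $o\le s\le t$, is a martingale starting at 1. Under $\mathbb P_\theta$ the patterns and coefficients in (3) are fixed, and the coefficients of each $\Delta_y$ sum to zero. Hence $\mathbb E_\theta\widetilde G=\mathbb E_\theta G$. Both scores and $U_t$ vanish on $\{\tau\le o\}$. Averaging over the record through day $o$ shows that both scores are valid.

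*Step 5: part (a).* Since $G=0$ unless $\tau\ge t$, validity gives $\mathbb E_\theta[G\mid\tau\ge t]=a_t$. Apply Lemma 1(a) with $s=t$ and sum over the open spells.

*Step 6: part (b).* We have $\Omega_s\le\varepsilon^{-(t-b)}$, $\|h\|\le t-b$, $\sum_h\omega(h)\le1$ and $\Pi_y\le1$. Thus $|\widetilde G|\le C$. On $\{\tau>t\}$,
$$\widetilde Y_t=-\frac{1-\nu}{\kappa},\qquad X(h)-\Omega_t(h)=\Omega_t(h)(\nu^{-\|h\|}-1),\tag{9}$$
so $|\widetilde G|\le C(1-\nu)$ on that event. Exactly $N$ spells close in the window, and at most $M$ have $\tau>t$. Therefore
$$|\widetilde I|+\sum\widetilde G^2\le C\{N+(1-\nu)M\}.\tag{10}$$

Apply (5) with $H=\widetilde G$. The coefficients of $z$ and $z^2$ give $\mathbb E\sum_k\xi_k=0$ and $\mathbb E\sum_{k<l}\xi_k\xi_l=0$. Since $\sum_k\xi_k=\widetilde I-I_+(t)$, the mean error is zero and the mean squared error is $\mathbb E\sum_k\xi_k^2$. Furthermore,
$$\sum_k\xi_k^2\le2\sum\widetilde G^2+2I_+(t).\tag{11}$$
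Now (4) follows from (10), (11) and $\mathbb EN\le\sum_{b<s\le t}\{\mathbb EI_+(s)+(1-\nu)M\}$.

*Step 7: part (c).* For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$. With $z=\pm z_j$, identity (5) therefore gives
$$\mathbb E\exp\Big(z\sum_k\xi_k-z^2\sum_k\xi_k^2\Big)\le1 .$$
Note that $\sum_j2e^{-\ell_j}=\alpha$. By Markov's inequality and a union bound, with probability at least $1-\alpha$,
$$\Big|\sum_k\xi_k\Big|\le z_j\sum_k\xi_k^2+\frac{\ell_j}{z_j}\qquad\text{for all }j.$$
Together with (11), this proves coverage. The set $\mathcal C$ is an intersection of intervals.

For the length, take the least $j$ with $2^j\ge\sqrt K$. Then $z_j\le1/4$, and $\ell_j\le\log(2/\alpha)+C\log\log K$. For $n\in\mathcal C$, the inequality $n\le|\widetilde I|+|\widetilde I-n|$ and (10) give
$$\tfrac12|\widetilde I-n|\le Cz_jK+\ell_j/z_j\le C\sqrt K\,(1+\ell_j).\qquad∎$$

### A.3 Proof of Theorem 2

Under a lenient regimen, deleting scheduled tests preserves feasibility. This gives Assumption 4(b).

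(i) Let $m$ be the first day of the current period. Assumption 4(a) and $t-m\le L$ are immediate.

Suppose the preceding period has a testing day in $\mathcal J$, and let $v$ be the last one. Then $v\ge v^*-r$, and we take $f_y=\{v\}$. If there is no such day, then $o\ge v^*-r>b$. In that case $o=c$, and we take $f_y=\emptyset$.

In both cases $f_y+y$ and $f_y+y'$ are feasible. For empty $f_y$, this follows from $c\ge v^*$ when $\eta=1$, and from leniency otherwise. Finally, $y'-v_y\le t-v^*+r\le L$.

(ii) Let $m=t-g+1$. Again Assumption 4(a) and $t-m\le L$ are immediate. For $y\in\mathcal Y$ we have $y'\le y+r+1$.

Suppose first that $\mathcal J\cap(o,y-g]$ is empty. Then $o\ge y-g-r>b$, so $o=c$ and $y'-c\le g+1+2r$. Take $f_y=\emptyset$. Both required patterns are feasible, because either $\bar g=\infty$, or $r=0$ and $g+1\le\bar g$.

Otherwise let $v$ be the last day of $\mathcal J\cap(o,y-g]$. Then $v\ge y-g-r$ and $y'-v\le g+1+2r$. As in the first case, the gaps $y-v$ and $y'-v$ are permitted. It remains to find a possible schedule $f_y$ that ends on day $v$.

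- If $o=c$, use the days $v,v-g,v-2g,\dots$ that exceed $c$.
- If $o=b>c$, start on the first eligible day $s_0\in(b,b+g]$. Since $v\ge t-2g+1-r$, we have $v-s_0\ge g(g-1)$. Every such integer is a sum of terms equal to $g$ or $g+1$, and both are permitted gaps.

These choices use no context after day $y$. ∎

### A.4 Proof of Theorem 3

Fix a trigger-free context sequence and consider baseline spells. Use the notation of A.2 with $o=0$, and identify a path with its set of infectious days. Then $\Lambda=1$ and $\mu_\theta(h)=(1-\lambda)^{|h\cap\theta|}$.

For $h\subset[1,s]$, the probability of following $h$ through day $s$ with $\tau>s$ is $P_s(h)\nu^{|h|}\mu_\theta(h)$. The probability of a record that closes on day $s$ is obtained by replacing the last factor $\beta_s$ with $1-\beta_s$. So the law of the record is linear in the values $\mu_\theta(h)$, as $h$ ranges over initial segments of feasible patterns. By (6), the target has mean
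$$J(\theta)=a_t\sum_{h\in\mathcal H}\omega(h)\mu_\theta(h).$$

It suffices to find a signed measure $\zeta$ on admissible paths such that
$$\sum_\theta\zeta(\theta)\mu_\theta(h)=0\ \text{ for all such }h,\qquad \sum_\theta\zeta(\theta)J(\theta)\ne0.\tag{12}$$
Taking $h=\emptyset$ shows that the positive and negative parts of $\zeta$ have equal mass. Normalize them, and draw the baseline paths independently from one or the other. Keep later spells free of infection and triggers. The two populations have the same law for the data, and their values of $\mathbb EI_+(t)$ differ by a fixed nonzero multiple of $M$. Any estimator has the same mean in both.

Write $\langle\theta\rangle$ for the unit mass at $\theta$.

*Cases (i) and (iii).* Let $m$ be the first day of the current period. In case (i), put $x=v^*+1$ and $k=0$. In case (iii), let $k$ be the number of periods in $[x,m)$. In both cases every feasible pattern has exactly $k$ days in $[x,m)$, and $(1-\lambda)^k>0$. Since $t-x\ge L$, the measure
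$$\zeta=\langle[x,t]\rangle-\langle[x,t-1]\rangle-(1-\lambda)^k\{\langle\{t\}\rangle-\langle\emptyset\rangle\}$$
is supported on admissible paths.

If $t\notin h$, the terms in the first sum of (12) cancel in pairs. If $t\in h$, then $h$ misses $[m,t)$, and the sum is $-\lambda(1-\lambda)^k+\lambda(1-\lambda)^k=0$. The second sum equals
$$-\lambda(1-\lambda)^k\sum_{h\in\mathcal H:\ h\cap[m,t)\ne\emptyset}\omega(h),$$
which is nonzero because $m<t$.

*Case (ii).* Partition the integers into blocks of $g$ consecutive days, and keep their nonempty intersections with $[1,t]$. Let $\mathcal T_1$ be the partition in which a block starts on day $t$, and $\mathcal T_2$ the one in which a block starts on day $t-1$. Each block is admissible, because it has length $g\ge L$, starts on day 1, or reaches day $t$. Put
$$\zeta=\sum_{\theta\in\mathcal T_1}\{\langle\theta\rangle-\langle\emptyset\rangle\}-\sum_{\theta\in\mathcal T_2}\{\langle\theta\rangle-\langle\emptyset\rangle\}.$$

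A feasible pattern meets each block at most once. Hence $\sum_{\theta\in\mathcal T_i}\{\mu_\theta(h)-1\}=-\lambda|h|$ for both partitions, and the first sum of (12) vanishes. The second is
$$J(\{t\})-J(\{t-1,t\})=\lambda\sum_{h\in\mathcal H:\ t-1\in h}\omega(h).$$
This is positive, because testing on the positive days among $t-1,t-1-g,\dots$ is feasible. ∎

### A.5 Proofs of Propositions 1 and 2

*Proposition 1.* Both scores are functions of the record. If $a_t=0$, monotonicity gives $\mu\equiv1$. By the calculation leading to (6), the term subtracted from $U_t$ in $G$ therefore has mean
$$\omega_+\Lambda(1-a_t)=\mathbb E_\theta[U_t(1-a_t)].$$
So $G$ is valid, and it vanishes unless $\tau\ge t$. Since $\mathbb E_\theta\Omega_{\tau\wedge t}(h^*)=1$, the score $\widetilde G$ is valid too. On $\{\tau>t\}$,
$$\widetilde G=\Omega_t(h^*)\Big\{1-\omega_+\nu^{-\|h^*\setminus\{t\}\|}\Big(1+\frac{1-\nu}{\kappa}\Big)\Big\}.$$
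As $\nu^{t-b}\le\omega_+\le1$, this is at most $C(1-\nu)$ in absolute value. Steps 5–7 of A.2 now apply. ∎

*Proposition 2.* Given the data, the states of the untested nonremoved people are independent Bernoulli($\pi$) variables, independent of the states of those tested. The expected conditional variance of $I_+(t)$ is thus at least $\pi(1-\pi)n_0$. This proves the first bound.

For the second, we may assume $\nu<1$ and $n_1>0$. The derivative of the log likelihood at $\pi=0$ is
$$S=\frac{\kappa}{\nu(1-\nu)}\sum_{\text{tested on }t}(Y_t-1+\nu),\qquad\text{with}\qquad \mathbb E_0S^2\le\frac{n_1\kappa^2}{\nu(1-\nu)}.$$
Suppose $\mathbb E_\pi T=\pi n_1$ for all $\pi$. Differentiating this finite sum at zero gives $\mathbb E_0[TS]=n_1$. By the Cauchy–Schwarz inequality, $\mathbb E_0T^2\ge\nu(1-\nu)n_1/\kappa^2$. At $\pi=0$ we have $I_+(t)=0$, so $\mathbb E_0T^2$ is the mean squared error. ∎

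### A.6 Proof of Corollary 1

Condition on $V$ and all records before the day of cell $e$. Then $M_e$ is fixed, and by Assumption 2 the number scheduled is Binomial$(M_e,\psi_e)$. By the inequality of Hoeffding (1963), the proportion differs from $\psi_e$ by more than $\delta_e$ with probability at most $2\exp(-2M_e\delta_e^2)=\alpha/d$. Truncation cannot increase the error, and an empty cell imposes no constraint.

So, with probability at least $1-\alpha$, we have $|\widehat\psi_e-\psi_e|\le\delta_e$ for all $e$. On this event the union contains $\mathcal C(\psi)$, and Theorem 1(c) gives the stated coverage.

The patterns in (2) and (3) depend on the scheduling probabilities only through their support. Each score has at most $C$ terms. Each term is a bounded coefficient times a ratio of products of at most $C$ probabilities lying in $[\varepsilon,1]$. Hence $\widetilde G$ is $C$-Lipschitz in $\psi$ for the maximum norm. By (9), it is $C(1-\nu)$-Lipschitz on $\{\tau>t\}$. Summing over spells as in (10) gives the second claim. ∎

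## References

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

Blake, J., Birrell, P., Walker, A. S., Pouwels, K. B., House, T., Tom, B. D. M., Kypraios, T. and De Angelis, D. (2025). Estimating the duration of RT-PCR positivity for SARS-CoV-2 from doubly interval censored data with undetected infections. arXiv:2502.04824.

Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* **20** 1–22.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47** 663–685.

Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* **49** 1055–1080.

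Lee, J., Rempala, G. A. and Schnell, P. M. (2026). Kalman filtering and smoothing for improving precision in Horvitz–Thompson estimation of infectious disease prevalence. arXiv:2609.09325.

Lee, J., Yang, J., Rempala, G. A. and Schnell, P. M. (2026). A counterfactual framework for estimating infectious disease prevalence under repeated testing with symptomatic and contact-tracing components. arXiv:2609.09389.

Malenica, I., Coyle, J. R., van der Laan, M. J. and Petersen, M. L. (2022). Adaptive sequential surveillance with network and temporal dependence. arXiv:2212.02422.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* **7** 1393–1512.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

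Rogan, W. J. and Gladen, B. (1978). Estimating prevalence from the results of a screening test. *Amer. J. Epidemiol.* **107** 71–76.

Schnell, P. M., Wascher, M. and Rempala, G. A. (2024). Overcoming repeated testing schedule bias in estimates of disease prevalence. *J. Amer. Statist. Assoc.* **119** 1–13.
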